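\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\noindent{\bf Proof}. }{\hfill$\blacksquare$\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bv}{\bar{\varphi}}
\newcommand{\be}{\mathbf{e}}

\title{\bf Differentially Private and Strongly Consistent Identification of Multi-Participant ARX Systems under Near-Minimal Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a recursive instrumental-variable algorithm for ARX systems whose output and inputs belong to different participants (MP-ARX systems). The private least-squares algorithm of Tan, Wang and Zhang has a persistent bias for these systems. We first show that the new algorithm is $\varepsilon$-differentially private for every participant, over an infinite horizon, under the same conditions as theirs. We then prove that it converges almost surely to the true parameter, for regressors that may be unbounded, dependent and ill-conditioned. If the system noise has bounded conditional moments of order $\beta\ge2$, it suffices to add one requirement to the Lai--Wei condition: the smallest eigenvalue of the information matrix grows at least as fast as $k^{1/(2\beta-1)}(\ln\ln k)^2$. Growth of order $k^{1/(\beta-1)}$ restores the non-private Lai--Wei rate. No private algorithm, even one with a trusted data center, can improve either exponent or the exponent of our rate between them. If the participants receive no messages, the threshold exponent rises to $1/2$ even for Gaussian noise, for which our algorithm needs only growth of order $\ln^6k$. Two examples illustrate the results.
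\end{abstract}

\section{Introduction}
Least-squares identification needs very little excitation. Let $\lambda_k$ be the smallest eigenvalue of the information matrix after $k$ steps. Lai and Wei \cite{LW} proved strong consistency when $\lambda_k$ dominates the logarithm of the largest eigenvalue. This fact is basic to adaptive control, where signals are dependent and excitation often fades \cite{CG}. It presumes, however, that all signals are available in one place. When the output and the inputs are held by different banks, hospitals or plants, each owner has to protect its record from the party that computes the estimate.

Differential privacy \cite{DMNS,LP} makes such protection quantitative. Tan, Wang and Zhang \cite{TWZ} introduced it for MP-ARX systems. Their participants add Laplacian noise to every sample, and a data center runs recursive least squares on the perturbed data. Their main result \cite[Theorem 4]{TWZ} gives privacy for all participants, and bounds the limiting error by a positive constant that depends on the noise intensities. Convergence to the true parameter is obtained only when there is no autoregressive part and the inputs are not protected. They leave open the design of a recursive algorithm that removes the bias and protects everyone.

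Several other results bear on this question. The private identification algorithm of \cite{WKGZ} converges, but it protects outputs only and uses bounded, persistently exciting regressors. Errors-in-variables methods \cite{So} remove the bias caused by perturbed regressors. For deterministic regressors and independent errors with known covariance and bounded fourth moments, total least squares is consistent if $\lambda_k/\sqrt k\to\infty$ \cite[Theorem 3.5]{Sh}. For variables split between two servers, private minimax rates with and without interaction are studied in \cite{CAC} for correlation and in \cite{ACC} for linear regression. The latter work assumes independent, identically distributed (i.i.d.) sub-Gaussian records with a well-conditioned covariance. Heavy-tailed noise in private regression with independent samples is treated in \cite{CYZZ}. To our knowledge, the amount of excitation that private identification requires has not been determined.

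We answer the question of \cite{TWZ}, in the sense of strong consistency, and determine this amount up to logarithmic factors. Let $\beta$ be the moment order of the system noise. Our contributions are the following.
\begin{itemize}
\item An algorithm with fixed memory is $\varepsilon$-differentially private for every participant under the conditions of \cite{TWZ} (Theorem \ref{th:priv}).
\item Under the Lai--Wei condition, it is strongly consistent if $\lambda_k\ge ck^{1/(2\beta-1)}(\ln\ln k)^2$, and has the Lai--Wei rate if $\lambda_k\ge ck^{1/(\beta-1)}$. For noise with an exponential moment, $\lambda_k\ge c\ln^6k$ is enough (Theorem \ref{th:main}, Corollary \ref{co:up}).
\item Every private algorithm is inconsistent for some system with $\lambda_k\asymp k^{1/(2\beta-1)}/\ln k$. The exponent of our rate between the two thresholds is also optimal (Theorem \ref{th:low}, Corollary \ref{co:low}).
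\item Every private algorithm whose participants only transmit, as in \cite{TWZ}, is inconsistent for some system with Gaussian noise and $\lambda_k\asymp\sqrt k/\ln k$ (Theorem \ref{th:one}).
\end{itemize}

Section 2 states the problem. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 works out two examples, and Section 5 concludes.

{\it Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or sequence. Symmetric matrices are compared in the semidefinite order, and $M^+$ is the Moore--Penrose inverse. The Laplacian law $L(0,b)$ has density $e^{-|x|/b}/(2b)$. We put ${\rm sat}_M(x)=\max\{-M,\min\{x,M\}\}$, and write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Constants in almost sure (a.s.) bounds may depend on the sample path.

\section{Problem formulation}
We study the MP-ARX system of \cite{TWZ},
\begin{equation}\label{sys}
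y_{k+1}=\sum_{l=1}^pa_ly_{k+1-l}+\sum_{i=1}^m\sum_{l=1}^{q_i}b_{i,l}u_{i,k+1-l}+\omega_{k+1}
=\theta^T\varphi_k+\omega_{k+1},\qquad k\ge0,
\end{equation}
with $y_k=0$ for $k\le0$ and $u_{i,k}=0$ for $k<0$. The orders are known. Put $q_0=p$ and $d=q_0+\dots+q_m$. The vector $\theta\in\mathbb R^d$ lists the unknown coefficients, and $\varphi_k$ lists the corresponding delayed outputs and inputs.

Participant $\cP_0$ holds the sequence $x_0=y$, and $\cP_i$ holds $x_i=u_i$ for $i\ge1$. Thus $\cP_i$ owns $q_i$ coordinates of $\varphi_k$. We call $x=(x_0,\dots,x_m)$ the \emph{record}. The participants communicate with an untrusted data center. The attacker sees the \emph{transcript}, which consists of all messages and estimates, and may collude with input holders other than its target.

Excitation is measured on the true regressors. Define
\[
R_k=I+\sum_{t<k}\varphi_t\varphi_t^T,\qquad \lambda_k=\lambda_{\min}(R_k),\qquad r_k=e+k+\sum_{t<k}\|\varphi_t\|^2,
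\]
where the sums start at $t=0$. The aim is to keep the transcript private and obtain $\tilde\theta_k=\theta-\theta_k\to0$ with $\lambda_k$ growing as slowly as possible.

\begin{remark}
The excitation conditions in \cite[Theorem 4]{TWZ} concern the perturbed regressors. The added noise can satisfy them by itself, even when all inputs vanish and $\theta$ is not identifiable. A consistency theorem therefore needs a condition on $R_k$, as is also imposed in \cite[Corollary 3]{TWZ}.
\end{remark}

\section{Main result}
\subsection{Algorithm}
The design parameters are $b_0,\dots,b_m>0$ and $\beta\in[2,\infty]$, with $1/\infty=0$. Let $\be$ be the last unit vector of $\mathbb R^{d+1}$. Start from $Q_0=I_{d+1}$, $N_0=\mu_0=1$, $\Gamma_{-1}=I_d$ and $\gamma_{-1}=0\in\mathbb R^d$.

\emph{Step 1 (participants, at every time).} Send
\[
\bar y_k=y_k+\eta_k,\quad \eta_k\sim L(0,2b_0);\qquad
\bar u_{i,k}=u_{i,k}+\xi_{i,k},\quad \xi_{i,k}\sim L(0,2b_i).
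\]
The zero initial values in $\varphi_0$ are perturbed in the same way. Write $\bv_k=\varphi_k+\zeta_k$ for the regressor built from these messages.

\emph{Step 2 (center, at time $k+1$).} Let $G_k$ be the leading $d\times d$ block of $Q_k$, and let $g_k$ consist of the first $d$ entries of its last column. Set $\chi_k=1$ if $\bv_k^TG_k^{-1}\bv_k>1$, and $\chi_k=0$ otherwise. Compute
\begin{align}
\hat y_{k+1}&=\chi_k\bar y_{k+1}+(1-\chi_k)g_k^TG_k^{-1}\bv_k,\qquad \hat z_k=[\bv_k^T,\hat y_{k+1}]^T,\notag\\
Q_{k+1}&=Q_k+\chi_k\hat z_k\hat z_k^T,\qquad N_{k+1}=N_k+\chi_k,\notag\\
M_k&=\sqrt{N_k}\,\ln^2(k+e)+\big((k+1)\mu_k\big)^{1/(2\beta)},\label{level}\\
z_k&=\hat z_k+{\rm sat}_{M_k}(\bar y_{k+1}-\hat y_{k+1})\,\be,\notag
\end{align}
and broadcast $z_k$.

\emph{Step 3 (at times $n=2^j$, $j\ge0$).} The center broadcasts $H_j=Q_n+M_{n-1}^2\be\be^T$. Each participant sends the rows that it owns of the $d\times(d+1)$ matrix
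\begin{equation}\label{W}
W_j=\sum_{t=\lfloor n/2\rfloor}^{n-1}\varphi_tz_t^T+Z_jH_j^{1/2}.
\end{equation}
In a row owned by $\cP_i$, the entries of $Z_j$ are drawn from $L(0,2q_ib_i\sqrt{2d+2})$.

\emph{Step 4 (center, at times $n=2^j$).} Put $[\Gamma_j,\gamma_j]=[\Gamma_{j-1},\gamma_{j-1}]+W_j$ and, for $n\le k<2n$,
\[
\theta_k=\Gamma_j^+\gamma_j,\qquad \mu_k=\max\big\{\mu_{n-1},\ \lambda_{\min}\big((\Gamma_j+\Gamma_j^T)/2\big)\big\}.
\]

\begin{remark}
A row of \eqref{W} involves only its owner's samples and broadcast quantities. It is accumulated online, so every party stores $O(d^2)$ numbers. The true regressor acts as an instrument for the perturbed one, although nobody knows all of it. The few samples with $\chi_k=1$ serve two purposes. They provide a predictor around which the output is clipped, and an ellipsoid that shapes the noise in \eqref{W}. This ellipsoid is thin in the direction $[-\theta^T,1]^T$, which is why large signals do little harm.
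\end{remark}

\begin{remark}
Several ingredients have earlier sources. Combining one party's raw data with another party's privatized message is used in \cite{CAC,ACC}. Noise adapted to the geometry of linear queries goes back to \cite{HT}. The selection rule $\chi_k$ is a regularized form of the online coreset rule of \cite{WY}. Balancing clipping bias against privacy noise is standard in private mean estimation \cite{BD}.
\end{remark}

\subsection{Privacy analysis}
We use the privacy notion of \cite{TWZ} in the pathwise form established in the proofs there. Their averaged form follows by integration.

\begin{definition}
Two records $x,x'$ are $\delta$-adjacent for $\cP_0$ if their inputs agree and, for some $T$, $\sum_{k\le T}|y_k-y_k'|\le\delta$ and both outputs after time $T$ follow \eqref{sys} with the same noise values. They are $\delta$-adjacent for $\cP_i$, $i\ge1$, if $\|u_i-u_i'\|_1\le\delta$, the other inputs agree, and both outputs follow \eqref{sys} with the same noise values.
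\end{definition}

\begin{definition}
Let $\PP(\cdot\,|x)$ be the law of the transcript for a fixed record $x$. An algorithm is $\varepsilon$-differentially private for $\cP_i$ if $\PP(D|x)\le e^\varepsilon\PP(D|x')$ for every measurable $D$ and all records that are $\delta$-adjacent for $\cP_i$.
\end{definition}

\begin{assumption}\label{A1}
The polynomial $1-a_1z-\dots-a_pz^p$ has no zero in $|z|\le1$.
\end{assumption}

\begin{assumption}\label{A2}
The privacy noises, namely all $\eta_k$, $\xi_{i,k}$ and entries of $Z_j$, are mutually independent. They are jointly independent of a $\sigma$-algebra $\cF_\infty$ with respect to which the record and the system noise are measurable.
\end{assumption}

Under Assumption \ref{A1}, the companion matrix $A$ of the autoregressive part satisfies $\|A^k\|\le c_0\rho^k$ for some $c_0$ and $\rho\in(0,1)$. As in \cite{TWZ}, put
\[
C_1=1+\frac{\sqrt p\,c_0\rho}{1-\rho},\qquad C_{i,2}=C_1\sum_{l=1}^{q_i}|b_{i,l}|.
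\]

\begin{lemma}\label{le:ell}
For all values of the messages, $\hat z_t\hat z_t^T\le Q_{t+1}$. Moreover, $\|H_j^{-1/2}z_t\|_1\le\sqrt{2d+2}$ for $t<2^j$.
\end{lemma}
\begin{pf}
The first claim is clear if $\chi_t=1$. If $\chi_t=0$, then $\hat z_t=Q_tw$ with $w=[\bv_t^TG_t^{-1},0]^T$. Hence $\hat z_t^TQ_t^{-1}\hat z_t=w^TQ_tw=\bv_t^TG_t^{-1}\bv_t\le1$, which gives the claim. Both $Q_t$ and $M_t$ are nondecreasing, so
$z_tz_t^T\le2\hat z_t\hat z_t^T+2M_t^2\be\be^T\le2H_j$.
Thus $\|H_j^{-1/2}z_t\|\le\sqrt2$, and the Cauchy--Schwarz inequality gives the second claim.
\end{pf}

\begin{theorem}[Privacy for all participants]\label{th:priv}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\varepsilon,\delta>0$. If
\begin{equation}\label{cal}
\frac{C_1}{b_0}\delta\le\varepsilon,\qquad \Big(\frac{C_{i,2}}{b_0}+\frac1{b_i}\Big)\delta\le\varepsilon,\quad i=1,\dots,m,
\end{equation}
then the algorithm is $\varepsilon$-differentially private for each of $\cP_0,\dots,\cP_m$.
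\end{theorem}
\begin{pf}
We first show that any two records satisfy
\begin{equation}\label{metric}
\PP(D|x)\le\exp\Big(\sum_{i=0}^m\frac{\|x_i-x_i'\|_1}{b_i}\Big)\PP(D|x').
\end{equation}
Fix a finite horizon and the values of the participants' messages. This fixes all $z_t$, $H_j$ and $\theta_k$. The joint density of the messages is the product of their conditional densities given the earlier messages, and we compare the factors under $x$ and $x'$.

The Step 1 messages of $\cP_i$ contribute at most $\|x_i-x_i'\|_1/(2b_i)$ to the logarithm of the density ratio. In Step 3, change variables to
\[
W_jH_j^{-1/2}=\sum_t\varphi_t(H_j^{-1/2}z_t)^T+Z_j.
\]
The Jacobian is the same for both records. Each $t$ belongs to exactly one of the sums \eqref{W}, and each sample of $x_i$ occurs at most $q_i$ times among the coordinates of $\varphi_0,\varphi_1,\dots$. By Lemma \ref{le:ell}, the rows owned by $\cP_i$ are shifted by at most $q_i\sqrt{2d+2}\,\|x_i-x_i'\|_1$ in $\ell_1$ norm, summed over all $j$. They therefore contribute at most another $\|x_i-x_i'\|_1/(2b_i)$. This proves \eqref{metric} for finite-horizon events, and the monotone class theorem extends it to all $D$.

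Let $x,x'$ be adjacent for $\cP_0$. After time $T$, the output difference obeys the homogeneous recursion. Its size at time $T+s$ is at most $c_0\rho^s\delta$, and is zero if $p=0$. So $\|y-y'\|_1\le C_1\delta$. The same computation shows that the impulse response of the autoregressive part has $\ell_1$ norm at most $C_1$. For records adjacent for $\cP_i$, the sequence $y-y'$ is the convolution of this response with $(b_{i,l})_l$ and $u_i-u_i'$. So $\|y-y'\|_1\le C_{i,2}\delta$. In both cases, \eqref{cal} and \eqref{metric} give the result.
\end{pf}

\begin{remark}
Conditions \eqref{cal} are those of \cite[Theorems 1 and 2]{TWZ}. As there, prior upper bounds on $C_1$ and $C_{i,2}$ are needed to choose the $b_i$. Here conservative bounds affect only the constants in the convergence rate.
\end{remark}

\subsection{Performance analysis}
For finite $\beta$, the following is the noise and adaptedness hypothesis of \cite{TWZ}.

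\begin{assumption}\label{A3}
There is a filtration $\cF_k\subset\cF_\infty$ such that $\varphi_k$ is $\cF_k$-measurable and $\{\omega_k,\cF_k\}$ is a martingale difference sequence. If $\beta<\infty$, then $\sup_kE(|\omega_{k+1}|^\beta|\cF_k)<\infty$ a.s. If $\beta=\infty$, then $\sup_kE(e^{c|\omega_{k+1}|}|\cF_k)<\infty$ a.s. for some $c>0$.
\end{assumption}

Fix any $\kappa>1$, and define
\[
L_k=\begin{cases}\ln r_k\,\big(\ln(e+\ln r_k)\big)^\kappa,&\beta=2,\\ \ln r_k,&\beta>2.\end{cases}
\]
Our standing excitation condition is
\begin{equation}\label{exc}
L_k=o(\lambda_k),\qquad \ln^6k=O(\lambda_k)\qquad\text{a.s.}
\end{equation}
The first part is the Lai--Wei condition, in the form used in \cite{TWZ}. Under it, non-private least squares has squared error $O(L_k/\lambda_k)$, which we call the Lai--Wei rate.

Let $\cG_k$ be generated by $\cF_k$ and by the privacy noises of \emph{all} times. By Assumption \ref{A2}, the martingale property and the moment bounds of $\omega_k$ remain true for $\cG_k$. The quantities $\bv_k$, $Q_k$, $\chi_k$ and $M_k$ are $\cG_k$-measurable. Put
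\[
\vartheta=[-\theta^T,1]^T,\qquad v_t=\bar y_{t+1}-\theta^T\bv_t=\omega_{t+1}+\eta_{t+1}-\theta^T\zeta_t.
\]
The Borel--Cantelli lemma and the strong law of large numbers give, a.s.,
\begin{equation}\label{lap}
\max_{t\le k}(\|\zeta_t\|+|\eta_{t+1}|)=O(\ln k),\qquad \max_{i\le j}\|Z_i\|=O(\ln j),\qquad \sum_{i\le j}\|Z_i\|=O(j).
\end{equation}
We also use the Robbins--Siegmund theorem \cite{RS}: if $X_k,Y_k\ge0$ are adapted to $\cH_k$, $E(X_{k+1}|\cH_k)\le X_k+Y_k$ and $\sum_kY_k<\infty$ a.s., then $X_k$ has a finite limit a.s. The first lemma is classical \cite{LW,CG}.

\begin{lemma}\label{le:LW}
Let $\varphi_k$ be any vectors adapted to a filtration $\cH_k$, and form $R_k$, $r_k$, $L_k$ from them. Let $\{w_k,\cH_k\}$ be a martingale difference sequence with $\sup_kE(|w_{k+1}|^{\beta'}|\cH_k)<\infty$ a.s., where $\beta'\ge2$, and $\beta'>2$ if $\beta>2$. Then
\[
U_k:=\Big\|R_k^{-1/2}\sum_{t<k}\varphi_tw_{t+1}\Big\|^2=O(L_k)\quad\text{a.s.}
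\]
\end{lemma}
\begin{pf}
For $\beta'>2$, \cite[Lemma 1]{LW} gives $U_k=O(1+\ln\lambda_{\max}(R_k))$. The term $I$ in $R_k$ is covered by placing the unit vectors, with zero noise, before $\varphi_0$.

Let $\beta'=\beta=2$. Put $\ell_t=\varphi_t^TR_{t+1}^{-1}\varphi_t=1-\det R_t/\det R_{t+1}$ and $D_k=e+\sum_{t<k}\ell_t$. Then $D_k\le e+\ln\det R_k\le e+d\ln r_k$. Expanding the square and using $R_{k+1}^{-1}\le R_k^{-1}$ gives
\[
E(U_{k+1}|\cH_k)\le U_k+\ell_kE(w_{k+1}^2|\cH_k).
\]
For $f(s)=s\ln^\kappa s$, we have $\sum_k\ell_k/f(D_{k+1})\le\int_e^\infty ds/f(s)<\infty$. Since $D_{k+1}\ge D_k$ is $\cH_k$-measurable, the Robbins--Siegmund theorem applies to $U_k/f(D_k)$. Hence $U_k=O(f(D_k))=O(L_k)$.
\end{pf}

Each coordinate of $\zeta_t$, viewed as a sequence in $t$, is i.i.d., centered and independent of $\cF_\infty$. So is $\eta_{t+1}$. Apply Lemma \ref{le:LW} to each of these sequences, with the filtration generated by $\cF_\infty$ and its own past, and also to $\omega_{t+1}$. This gives
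\begin{equation}\label{mart}
\Big\|R_k^{-1/2}\sum_{t<k}\varphi_t\zeta_t^T\Big\|^2+\Big\|R_k^{-1/2}\sum_{t<k}\varphi_tv_t\Big\|^2=O(L_k)\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{le:pilot}
Under Assumptions \ref{A2} and \ref{A3}, a.s.,
\[
N_k=O(\ln r_k),\qquad G_k\le2R_k+O(N_k\ln^2k)I,\qquad \vartheta^TQ_k\vartheta=O(N_k\ln^2k).
\]
\end{lemma}
\begin{pf}
If $\chi_t=1$, then $\det G_{t+1}=(1+\bv_t^TG_t^{-1}\bv_t)\det G_t>2\det G_t$. By \eqref{lap},
\[
2^{N_k-1}\le\det G_k\le\Big(1+\sum_{t<k}\|\bv_t\|^2\Big)^d=O\big((r_k\ln^2k)^d\big).
\]
Since $r_k\ge k$, the first claim follows. For the second, sum $\bv_t\bv_t^T\le2\varphi_t\varphi_t^T+2\|\zeta_t\|^2I$ over the $N_k-1$ times $t<k$ with $\chi_t=1$.

At the times with $\chi_t=1$, $N_{t+1}$ takes the distinct values $2,3,\dots$. Therefore
\[
\sum_t\frac{\chi_tE(\omega_{t+1}^2|\cG_t)}{N_{t+1}\ln^2(1+N_{t+1})}<\infty\quad\text{a.s.}
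\]
By the Robbins--Siegmund theorem, the series still converges with $\omega_{t+1}^2$ in place of its conditional expectation. Its denominators are nondecreasing and $N_k\le k+1$, so $\sum_{t<k}\chi_t\omega_{t+1}^2=O(N_k\ln^2k)$. The third claim follows from $\vartheta^TQ_k\vartheta=\|\vartheta\|^2+\sum_{t<k}\chi_tv_t^2$ and \eqref{lap}.
\end{pf}

The part of the output lost by clipping is
\[
\tau_{t+1}=\bar y_{t+1}-\hat y_{t+1}-{\rm sat}_{M_t}(\bar y_{t+1}-\hat y_{t+1}),\qquad\text{so that}\qquad z_t^T\vartheta=v_t-\tau_{t+1}.
\]

\begin{lemma}\label{le:clip}
Under Assumptions \ref{A2} and \ref{A3},
\[
\Big\|R_k^{-1/2}\sum_{t<k}\varphi_t\tau_{t+1}\Big\|^2=O\Big(L_k+\sum_{t<k}M_t^{2-2\beta}\Big)\quad\text{a.s.},
\]
where the sum on the right is omitted if $\beta=\infty$.
\end{lemma}
\begin{pf}
If $\chi_t=1$, then $\tau_{t+1}=0$. If $\chi_t=0$, then $\bar y_{t+1}-\hat y_{t+1}=\omega_{t+1}+\psi_t$, where
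\[
\psi_t=(1-\chi_t)(\eta_{t+1}-\theta^T\zeta_t-\vartheta^T\hat z_t)
\]
is $\cG_t$-measurable. For these $t$, Lemma \ref{le:ell} gives $(\vartheta^T\hat z_t)^2\le\vartheta^TQ_t\vartheta$. By Lemma \ref{le:pilot}, \eqref{lap} and \eqref{level}, $|\psi_t|=O(\sqrt{N_t}\ln t)=o(M_t)$ a.s. Hence
\[
\tau'_{t+1}=\tau_{t+1}1_{\{|\psi_t|\le M_t/2\}}
\]
equals $\tau_{t+1}$ for all but finitely many $t$. As $R_k\ge I$, it suffices to prove the lemma for $\tau'$.

We have $|\tau'_{t+1}|\le|\omega_{t+1}|1_{\{|\omega_{t+1}|>M_t/2\}}$. Let $\nu_t=E(\tau'_{t+1}|\cG_t)$. For $\beta<\infty$,
\[
|\nu_t|\le(M_t/2)^{1-\beta}E(|\omega_{t+1}|^\beta|\cG_t)=O(M_t^{1-\beta}).
\]
For $\beta=\infty$, $|\nu_t|=O(e^{-cM_t/4})$, which is square summable because $M_t\ge\ln^2(t+e)$.

The martingale differences $\tau'_{t+1}-\nu_t$ have bounded conditional moments of order $\min\{\beta,4\}$. By Lemma \ref{le:LW}, they contribute $O(L_k)$. Finally, the matrix $R_k^{-1/2}[\varphi_0,\dots,\varphi_{k-1}]$ has norm at most one, so $\|R_k^{-1/2}\sum_{t<k}\varphi_t\nu_t\|^2\le\sum_{t<k}\nu_t^2$.
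\end{pf}

\begin{lemma}\label{le:mat}
Let Assumptions \ref{A2}, \ref{A3} and \eqref{exc} hold. Then, along $n=2^j$,
\begin{equation}\label{rel}
R_n^{-1/2}\Gamma_jR_n^{-1/2}\to I\quad\text{a.s.}
\end{equation}
Moreover, a.s. there is a finite $C$ such that $\lambda_{\lceil(k+1)/2\rceil}/C\le\mu_k\le C\lambda_k$ for all $k\ge0$.
\end{lemma}
\begin{pf}
Let $\Pi=[I_d,0]^T\in\mathbb R^{(d+1)\times d}$. By \eqref{W},
\[
\Gamma_j=R_n+\sum_{t<n}\varphi_t\zeta_t^T+\sum_{i\le j}Z_iH_i^{1/2}\Pi.
\]
We have $\Pi^TH_i\Pi=G_{2^i}\le G_n$, whatever the clipping levels are. Lemma \ref{le:pilot} and \eqref{exc} thus give
\[
\max_{i\le j}\|H_i^{1/2}\Pi R_n^{-1/2}\|^2\le2+O(N_n\ln^2n/\lambda_n)=O(\ln^2n).
\]
Together with \eqref{lap} and \eqref{mart}, this yields
\[
\|R_n^{-1/2}\Gamma_jR_n^{-1/2}-I\|=O\Big(\frac{\sqrt{L_n}+\ln^2n}{\sqrt{\lambda_n}}\Big)\to0.
\]
Consequently $R_n/2\le(\Gamma_j+\Gamma_j^T)/2\le2R_n$ for large $j$. The bounds on $\mu_k$ follow, because $\lambda_k$ is nondecreasing and the largest power of two not exceeding $k\ge1$ is at least $\lceil(k+1)/2\rceil$.
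\end{pf}

\begin{theorem}[Estimation error]\label{th:main}
Let Assumptions \ref{A2}, \ref{A3} and \eqref{exc} hold, and let $b_0,\dots,b_m>0$ be arbitrary. Then, along the update times $n=2^j$,
\begin{equation}\label{main}
\lambda_n\|\tilde\theta_n\|^2\le\tilde\theta_n^TR_n\tilde\theta_n=O(L_n+B_n)\quad\text{a.s.},
\end{equation}
where $B_n=0$ if $\beta=\infty$, and otherwise
\[
B_n=\sum_{t=1}^n(t\lambda_t)^{1/\beta-1}+(\ln\ln n)^2\big(n\lambda_n^{1-\beta}\big)^{1/\beta}.
\]
If Assumption \ref{A1} and \eqref{cal} also hold, the algorithm is at the same time $\varepsilon$-differentially private for every participant.
\end{theorem}
\begin{pf}
Privacy is Theorem \ref{th:priv}. By \eqref{rel}, for large $j$ the matrix $\Gamma_j$ is invertible and
\[
\|R_n^{1/2}\tilde\theta_n\|\le2\|R_n^{-1/2}(\gamma_j-\Gamma_j\theta)\|.
\]
Since $\gamma_j-\Gamma_j\theta=[\Gamma_j,\gamma_j]\vartheta$, we obtain from \eqref{W} that
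\begin{equation}\label{dec}
\gamma_j-\Gamma_j\theta=-\theta+\sum_{t<n}\varphi_tv_t-\sum_{t<n}\varphi_t\tau_{t+1}+\sum_{i\le j}Z_iH_i^{1/2}\vartheta.
\end{equation}
We bound the squared norm of each term after multiplication by $R_n^{-1/2}$.

1) The first two terms give $O(L_n)$ by \eqref{mart}.

2) For $\beta<\infty$, \eqref{level} and Lemma \ref{le:mat} imply
\[
\sum_{t<n}M_t^{2-2\beta}=O\Big(\sum_{t=1}^n(t\lambda_{\lceil t/2\rceil})^{1/\beta-1}\Big)=O\Big(\sum_{t=1}^n(t\lambda_t)^{1/\beta-1}\Big).
\]
The last step uses $t\ge\lceil t/2\rceil$ and the fact that each value of $\lceil t/2\rceil$ occurs at most twice. By Lemma \ref{le:clip}, the third term gives $O(L_n+B_n)$ for every $\beta\in[2,\infty]$.

3) We have $\|H_i^{1/2}\vartheta\|^2=\vartheta^TQ_{2^i}\vartheta+M_{2^i-1}^2$. By Lemmas \ref{le:pilot} and \ref{le:mat}, uniformly in $i\le j$,
\[
\|H_i^{1/2}\vartheta\|=O\big(\sqrt{L_n}\ln^2n+(2^i\lambda_n)^{1/(2\beta)}\big).
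\]
For $\beta=\infty$ the second summand equals one and can be dropped. For $\beta<\infty$ it is geometric in $i$, so \eqref{lap} gives
\[
\Big\|\sum_{i\le j}Z_iH_i^{1/2}\vartheta\Big\|=O\big(\sqrt{L_n}\ln^3n+(n\lambda_n)^{1/(2\beta)}\ln\ln n\big).
\]
The same holds for $\beta=\infty$ without the second summand. Square this bound, divide by $\lambda_n$ and use $\ln^6n=O(\lambda_n)$. The last term of \eqref{dec} then gives $O(L_n+B_n)$, and \eqref{main} follows.
\end{pf}

\begin{corollary}\label{co:up}
Let Assumptions \ref{A2} and \ref{A3} hold, and let $L_k=o(\lambda_k)$ a.s. The following statements hold, with all hypotheses and conclusions understood a.s., and with $\beta<\infty$ in {\rm i--iii}.
\begin{enumerate}
\item[\rm i.] If $k^{1/(2\beta-1)}(\ln\ln k)^2=O(\lambda_k)$, then $\theta_k\to\theta$.
\item[\rm ii.] If $k^\alpha=O(\lambda_k)$ with $\frac1{2\beta-1}<\alpha<\frac1{\beta-1}$, then
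\[
\|\tilde\theta_k\|^2=O\big(L_kk^{-\alpha}+(\ln\ln k)^2k^{-(\alpha(2\beta-1)-1)/\beta}\big).
\]
\item[\rm iii.] If $k^{1/(\beta-1)}=O(\lambda_k)$, then $\theta_k\to\theta$, and $\|\tilde\theta_n\|^2=O(L_n/\lambda_n)$ along $n=2^j$.
\item[\rm iv.] If $\beta=\infty$ and $\ln^6k=O(\lambda_k)$, then the conclusion of {\rm iii} holds.
\end{enumerate}
\end{corollary}
\begin{pf}
In each case \eqref{exc} holds, and $\theta_k=\theta_n$ for $n=2^j\le k<2n$. Suppose that $k^\alpha=O(\lambda_k)$, and put $s=(1-\alpha(\beta-1))/\beta$. Then $(t\lambda_t)^{1/\beta-1}=O(t^{s-1})$ and $(n\lambda_n^{1-\beta})^{1/\beta}=O(n^s)$.

In ii, $s>0$, so $B_n=O(n^s(\ln\ln n)^2)$, and $s-\alpha=-(\alpha(2\beta-1)-1)/\beta$. In iii, $s=0$, so $B_n=O(\ln n)=O(L_n)$. In i, take $\alpha=1/(2\beta-1)$, for which $s=\alpha$. The sum in $B_n$ is then $O(n^\alpha)=o(\lambda_n)$. The other term, divided by $\lambda_n$, is
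\[
(\ln\ln n)^2\big(n/\lambda_n^{2\beta-1}\big)^{1/\beta}=O\big((\ln\ln n)^{2/\beta-2}\big)\to0.
\]
Statement iv is \eqref{main} with $B_n=0$.
\end{pf}

\begin{remark}
Suppose $\lambda_k\asymp r_k\asymp k$, as in \cite[Corollary 3]{TWZ}. The error bound there is a positive constant. At the same privacy level, Corollary \ref{co:up} gives $\|\tilde\theta_k\|^2=O(L_k/k)$. This is the rate that \cite[Corollary 2]{TWZ} obtains for $p=0$ and unprotected inputs. Consistency survives far below persistent excitation, since the exponent in {\rm i} is $1/3$ for $\beta=2$ and $1/7$ for $\beta=4$.
\end{remark}

\subsection{Limits of performance under differential privacy}
The lower bounds already hold for the simplest system with two participants,
\begin{equation}\label{scalar}
y_{k+1}=\theta u_k+\omega_{k+1},\qquad u_k=h_ks_k,\qquad|\theta|\le1.
\end{equation}
Here $h_k\in(0,1]$ are known amplitudes and $s_k$ are independent uniform signs. Thus $\lambda_n=1+\sum_{k<n}h_k^2$ and $r_n\asymp n$.

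In this subsection, $\theta_n$ is the estimate of an arbitrary algorithm based on $u=(u_0,\dots,u_{n-1})$ and $y=(y_1,\dots,y_n)$. Suppose that the algorithm is $\varepsilon$-differentially private for $\cP_0$ and $\cP_1$ at some $\theta\in[-1,1]$. Passing from $(u,y)$ to $(u',y+\theta(u'-u))$ and then to $(u',y)$ shows that, with $\varepsilon_0=2\varepsilon$,
\begin{equation}\label{dp}
\PP(D|u,y)\le e^{\varepsilon_0}\PP(D|u',y)\quad\text{whenever }\|u-u'\|_1\le\delta.
\end{equation}
By subdividing a segment, the factor is $e^{K\varepsilon_0}$ when $\|u-u'\|_1\le K\delta$ for an integer $K$.

The next theorem uses \eqref{dp} only for events that concern $\theta_n$. It therefore also covers a trusted center that receives the raw record. The proof adapts the rare large observations of \cite{BD} and the coupling method of \cite{ASZ}. The additional point is that the sign of a large output can be explained by changing a very small input.

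\begin{theorem}[Arbitrary algorithms]\label{th:low}
Let $2\le\beta<\infty$ and $S_n=\sum_{k<n}h_k^{(2\beta-1)/(\beta-1)}$, and let an algorithm satisfy \eqref{dp}. In each case below, there is a fixed system \eqref{scalar} that satisfies Assumption \ref{A3} and has the stated property.
\begin{enumerate}
\item[\rm i.] If $S_\infty<\infty$, then $\theta_n$ does not converge to $\theta$ in probability.
\item[\rm ii.] If $S_\infty=\infty$ and a deterministic sequence $0<\rho_n=o(S_n^{1/\beta-1})$ is given, then $\limsup_n|\tilde\theta_n|/\rho_n=\infty$ with positive probability.
\end{enumerate}
\end{theorem}
\begin{pf}
Take finitely or countably many pairs $c_j,w_j>0$, $j\ge1$, with $\sum_jc_j\le1$ and $\sum_jw_j\le1$. Put
\[
\Delta_j=w_j^{1/\beta}c_j^{1-1/\beta},\qquad\pi_{k,j}=c_jh_k^{\beta/(\beta-1)}.
\]
Let $J_0,J_1,\dots$ be independent of each other and of the $s_k$, with $\PP(J_k=j)=\pi_{k,j}$ and the remaining mass at $0$. For a sequence of signs $\sigma=(\sigma_j)$, define
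\[
\theta=\sum_j\sigma_j\Delta_j,\qquad
y_{k+1}=\begin{cases}\sigma_j\Delta_ju_k/\pi_{k,j},&J_k=j\ge1,\\0,&J_k=0.\end{cases}
\]
H\"older's inequality gives $|\theta|\le1$. Let $\cF_k$ be generated by $s_0,\dots,s_k$ and $J_0,\dots,J_{k-1}$. Then
\[
E(y_{k+1}|\cF_k)=\theta u_k,\qquad E(|y_{k+1}|^\beta|\cF_k)=\sum_j(\Delta_jh_k)^\beta\pi_{k,j}^{1-\beta}=\sum_jw_j\le1.
\]
So each fixed $\sigma$ defines a system \eqref{scalar} satisfying Assumption \ref{A3}, with $E(|\omega_{k+1}|^\beta|\cF_k)\le2^\beta$.

Now draw the $\sigma_j$ uniformly and independently of everything else. With $K=\lceil4/\delta\rceil$, we claim that
\begin{equation}\label{claim}
\PP(|\theta_n-\theta|\ge\Delta_j)\ge\tfrac14e^{-K\varepsilon_0}\quad\text{whenever }c_jS_n\le1.
\end{equation}
Reverse $\sigma_j$, and reverse $s_k$ for every $k$ with $J_k=j$. This map preserves the joint law of $(\sigma,s,J)$ and leaves $y$ unchanged. The new parameter $\theta'$ and input $u'$ satisfy
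\[
|\theta-\theta'|=2\Delta_j,\qquad E\|u-u'\|_1=2\sum_{k<n}h_k\pi_{k,j}=2c_jS_n\le2.
\]
By Markov's inequality, $\|u-u'\|_1\le K\delta$ with probability at least $1/2$. Fix such an outcome of $(\sigma,s,J)$. The open intervals $D,D'$ of radius $\Delta_j$ around $\theta,\theta'$ are disjoint, so \eqref{dp} gives
\[
\PP(\theta_n\notin D|u,y)+\PP(\theta_n\notin D'|u',y)\ge e^{-K\varepsilon_0}\PP(\theta_n\in D'|u',y)+\PP(\theta_n\notin D'|u',y)\ge e^{-K\varepsilon_0}.
\]
Both terms on the left have expectation $\PP(|\theta_n-\theta|\ge\Delta_j)$. This proves \eqref{claim}.

For i, use the single pair $w_1=1$, $c_1=\min\{1,1/S_\infty\}$. Then \eqref{claim} holds for all $n$, so convergence in probability fails for at least one value of $\sigma_1$.

For ii, take $w_j=2^{-j}$. Choose increasing $n_j$ with $S_{n_j}\ge2^j$ and $j\rho_{n_j}\le2^{-j/\beta}S_{n_j}^{1/\beta-1}$, and put $c_j=1/S_{n_j}$. Then $\Delta_j\ge j\rho_{n_j}$. By \eqref{claim} and the reverse Fatou lemma, with positive probability $|\theta_{n_j}-\theta|\ge j\rho_{n_j}$ for infinitely many $j$. By Fubini's theorem, the same is true for some fixed $\sigma$.
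\end{pf}

We next show that messages from the center are essential. Call an algorithm \emph{one-way} if $\theta_n$ is computed from $y$, independent randomness and a message $X$ whose conditional law given the record depends only on $u$. The message $X$ is part of the transcript. It comprises everything that $\cP_1$ sends up to time $n$, including any randomness that $\cP_1$ shares with others. This class contains every estimator based on the messages of \cite{TWZ}, and it allows arbitrary non-additive mechanisms.

\begin{theorem}[One-way algorithms]\label{th:one}
In \eqref{scalar}, let $\omega_k$ be i.i.d. standard Gaussian and independent of the inputs, and let $\sum_kh_k^4<\infty$. No one-way algorithm satisfying \eqref{dp} converges in probability to $\theta$ for both $\theta=1$ and $\theta=-1$.
\end{theorem}
\begin{pf}
Fix $n$ and put $c=\varepsilon_0/\delta$. For the $2^n$ possible inputs, let $f(x|u)$ be densities of $X$ with respect to a common measure. Define
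\[
\tilde f(x|u)=\min_{u'}f(x|u')e^{c\|u-u'\|_1},
\]
where $u'$ ranges over these inputs. By \eqref{dp}, $e^{-\varepsilon_0}f\le\tilde f\le f$ almost everywhere. By the triangle inequality, $\tilde f(x|u)\le e^{c\|u-u'\|_1}\tilde f(x|u')$. Normalizing $\tilde f(\cdot|u)$ therefore gives probability densities $g$ with
\begin{equation}\label{smooth}
g\le e^{\varepsilon_0}f,\qquad g(x|u)\le e^{2c\|u-u'\|_1}g(x|u').
\end{equation}

Let $P_\pm$ be the law of $(X,y)$ when $\theta=\pm1$ and $X$ is drawn from $g$. The law of $X$ is the same in both cases. The likelihood of $y_1,\dots,y_k$ does not involve $s_k$, and reversing $s_k$ moves $u$ by $2h_k$. By \eqref{smooth}, the posterior odds of $s_k$ given $(X,y_1,\dots,y_k)$ lie in $[e^{-4ch_k},e^{4ch_k}]$. Hence its posterior means $m_\pm$ under $P_\pm$ satisfy $|m_\pm|\le\tanh(2ch_k)$.

Let $\phi_k$ be the average of the $N(h_k,1)$ and $N(-h_k,1)$ densities. Under $P_\pm$, the conditional density of $y_{k+1}$ at $w$ is $\phi_k(w)(1\pm m_\pm\tanh(h_kw))$. The Kullback--Leibler divergence of these two densities is at most their $\chi^2$ divergence, which is at most
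\[
\frac{(m_++m_-)^2}{1-\tanh2c}\int h_k^2w^2\phi_k(w)\,dw\le\frac{32c^2h_k^4}{1-\tanh2c}.
\]
By the chain rule, ${\rm KL}(P_+\|P_-)\le C$ for a constant $C$ independent of $n$. Every test between two such laws has an error probability of at least $e^{-C}/4$ under one of them \cite[Theorem 2.2]{Ts}. Apply this to the sign of $\theta_n$, and return from $g$ to $f$ by \eqref{smooth}. For every $n$, we obtain
\[
\max_{\theta=\pm1}\PP(|\theta_n-\theta|\ge1)\ge e^{-C-\varepsilon_0}/4,
\]
which proves the theorem.
\end{pf}

\begin{corollary}\label{co:low}
Let $2\le\beta<\infty$, and let an algorithm satisfy \eqref{dp}. Each of the following occurs for some system \eqref{scalar} satisfying Assumption \ref{A3} and \eqref{exc}.
\begin{enumerate}
\item[\rm i.] $\lambda_k\asymp k^{1/(2\beta-1)}/\ln k$, and the algorithm is inconsistent.
\item[\rm ii.] For given $\frac1{2\beta-1}<\alpha<\frac1{\beta-1}$ and $\rho_k>0$ with $\rho_k^2=o(k^{-(\alpha(2\beta-1)-1)/\beta})$, we have $\lambda_k\asymp k^\alpha$, and the bound $|\tilde\theta_k|=O(\rho_k)$ fails with positive probability.
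\item[\rm iii.] If the algorithm is one-way, the noise is Gaussian, $\lambda_k\asymp\sqrt k/\ln k$, and the algorithm is inconsistent.
\end{enumerate}
\end{corollary}
\begin{pf}
For i, take $h_k^2=(k+e)^{1/(2\beta-1)-1}/\ln(k+e)$. The terms of $S_n$ are $(k+e)^{-1}(\ln(k+e))^{-(2\beta-1)/(2\beta-2)}$, so $S_\infty<\infty$. For ii, take $h_k^2=(k+1)^{\alpha-1}$, so that $S_n\asymp n^{(\alpha(2\beta-1)-1)/(2\beta-2)}$. Theorem \ref{th:low} gives both claims. For iii, apply Theorem \ref{th:one} with $h_k^2=(k+e)^{-1/2}/\ln(k+e)$.
\end{pf}

\begin{remark}
Non-private least squares is strongly consistent for all these systems, so the failures are caused by privacy. Statement {\rm i} matches Corollary \ref{co:up}{\rm.i} up to the factor $\ln k\,(\ln\ln k)^2$. Statement {\rm ii} matches the squared error in Corollary \ref{co:up}{\rm.ii} up to $(\ln\ln k)^2$. Its exponent is smaller than $\alpha$, so the Lai--Wei rate cannot be guaranteed for any $\alpha<1/(\beta-1)$.
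\end{remark}

\section{Examples}
The two examples are worked out analytically. In both, $\lambda_k=o(\sqrt k)$, and the privacy indexes $\varepsilon,\delta$ are arbitrary.

{\bf Example 1}. Two participants follow a common trend. Let $y_{k+1}=b_{1,1}u_{1,k}+b_{2,1}u_{2,k}+\omega_{k+1}$ with
\[
u_{1,k}=k+(-1)^k(k+1)^{-3/10},\qquad u_{2,k}=k-(-1)^k(k+1)^{-3/10}.
\]
In the basis $[1,\pm1]^T/\sqrt2$, the diagonal entries of $R_k$ have orders $k^3$ and $k^{2/5}$. The off-diagonal entry is an alternating sum of size $O(k^{7/10})$. Thus $\lambda_k\asymp k^{2/5}$ and $\ln r_k\asymp\ln k$. Corollary \ref{co:up} gives $\|\tilde\theta_k\|^2=O(k^{-1/10}(\ln\ln k)^2)$ a.s. for $\beta=2$. For $\beta\ge7/2$, it gives the Lai--Wei rate $O(k^{-2/5}\ln k)$.

{\bf Example 2}. A stable plant receives a fading probing signal. Let $y_{k+1}=a_1y_k+b_{1,1}u_k+\omega_{k+1}$ with $|a_1|<1$ and i.i.d. standard Gaussian noise. Let $u_k=h_ks_k$, where $h_k^2=\ln^5(k+e)/(k+e)$ and the $s_k$ are i.i.d. uniform signs independent of the noise. Then, a.s., $\sum_{t<k}y_t^2\asymp k$, $\sum_{t<k}u_t^2\asymp\ln^6k$ and $y_k^2=O(\ln k)$. Lemma \ref{le:LW}, with scalar regressor $h_ty_t$ and noise $s_t$, gives $\sum_{t<k}y_tu_t=O(\ln^4k)$. Hence $\lambda_k\asymp\ln^6k$. With $\beta=\infty$, Corollary \ref{co:up} gives $\|\tilde\theta_k\|^2=O(1/\ln^5k)$ a.s.

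\section{Conclusions}
Differential privacy for all participants of an MP-ARX system is compatible with almost sure convergence to the true parameter. Its cost is additional excitation. With noise moments of order $\beta$, the critical growth exponent of $\lambda_k$ is $1/(2\beta-1)$ for consistency and $1/(\beta-1)$ for the Lai--Wei rate. An untrusted center that broadcasts to the participants attains both exponents, and a trusted center cannot lower them.

Some questions remain. The consistency threshold is determined only up to logarithmic factors, and we do not claim that $\ln^6k$ is optimal for light-tailed noise. The algorithm must be given a valid moment order $\beta$. Finally, the noise in Theorem \ref{th:low} has a conditional law that depends on the input, as Assumption \ref{A3} permits. A smaller threshold may be possible for i.i.d. noise.

\end{document}
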